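# Minimal Size of a Stored Input Parameterization for the Constrained Linear Quadratic Regulator of Stable Plants with Fast Oscillatory Modes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many decision variables a linear input parameterization (hold), fixed offline, needs to solve the continuous-time constrained linear quadratic regulator (CLQR) with relative cost error $\varepsilon$ from every initial state. The plants are stable and have $k$ oscillatory modes of arbitrarily high frequency. The weights are positive definite and the remaining data are bounded. Let $b$ be the number of distinct combination frequencies of order at most $\varepsilon^{-1/3}$, counted at unit resolution. We construct a hold that satisfies polyhedral input constraints exactly and gives a quadratic program (QP) of size $O(b)$. For nondegenerate single-input plants and small $\varepsilon$, every hold needs $\Omega(b)$ variables, and piecewise linear holds need $\Theta(\kappa\varepsilon^{-1/3})$, where $\kappa$ is the highest frequency. The best order of convergence that is uniform in the frequencies and in the initial state is therefore $3/(k+1)$. We also give single-input plants of order $n$ for which a 5% error requires $\exp(\Omega(\sqrt n))$ variables. For these plants the exponent is sharp up to a logarithmic factor.

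*Keywords:* Constrained Linear Quadratic Regulation, Input Parameterization, Highly Oscillatory Systems, Lower Bounds

## 1. MOTIVATIONS FOR BOUNDS THAT ARE UNIFORM IN THE SPEED OF THE PLANT

Fast plants are a main reason for posing model predictive control in continuous time. If the actuator can follow a general signal, the shape of the input becomes a design choice, and the size of the online problem need not be set by a sampling period.

Pannocchia et al. (2009) developed this idea for the CLQR. They store QPs offline for a sequence of nested time grids, using a zero-order hold (ZOH), a discontinuous piecewise linear hold (PWLH) or a continuous one (FFOH). Without constraints, the cost error is of second order for ZOH and of fourth order for the other two. These orders refer to a fixed plant, so they do not show what happens as the plant becomes faster.

Here we ask how much smaller the stored QP can be when the constraints are present and any hold is allowed, including one designed for the plant. The answer depends on the arithmetic of the plant's frequencies. Saturation creates integer combinations of these frequencies, and the hold needs about one variable for each distinct combination.

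## 2. PROBLEM DEFINITION

For $x\in\mathbb R^n$ and $u\in\mathbb R^m$, consider

$$\dot x=Ax+Bu,\quad x(0)=x_0,\qquad V(x_0,u)=\frac12\int_0^\infty (x'Qx+u'u)\,dt. \tag{1}$$

The input is constrained to $\mathbb U=\{u: Du\le d\}$ with $d\ge0$, so constraints may be active at the origin. A general input weight $R\succ0$ is reduced to $I$ by a change of coordinates. We write $u^*$ and $V^*(x_0)$ for the optimal input and cost.

*Assumption 1.* $A=A_f+A_s$, where $A_f$ is skew-symmetric with eigenvalues in $\{0,\pm i\omega_1,\dots,\pm i\omega_k\}$ for positive integers $\omega_j$. For some $\beta\ge1$ and all $t\ge0$,

$$\|A_s\|\le\beta,\quad \|B\|\le\beta,\quad \|e^{At}\|\le\beta e^{-t/\beta},\quad \beta^{-1}I\preceq Q\preceq\beta I .$$

Integer frequencies lose no generality, because rounding errors can be moved into $A_s$. Every stable plant with $Q\succ0$ satisfies the assumption with $k=0$. Unless stated otherwise, $C,c,\alpha$ are positive constants that depend only on $\beta$, $k$ and $D$. They never depend on the frequencies.

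A *hold of size $N$* is an $N$-dimensional subspace $S\subset L^2([0,\infty),\mathbb R^m)$. It may depend on all the problem data except $x_0$. It has *accuracy $\varepsilon$* if

$$\min\{V(x_0,u): u\in S,\ u(t)\in\mathbb U\text{ a.e.}\}\le(1+\varepsilon)V^*(x_0)\quad\text{for all }x_0\in\mathbb R^n. \tag{2}$$

Nested stored grids are covered by taking the finest one. An input term linear in $x_0$ adds at most $n$ to the size.

A *nodal hold with $N$ nodes* has the form

$$u(t)=\sum_{a=1}^N\varphi_a(t)v_a,\qquad Dv_a\le d,\qquad \varphi_a\ge0,\quad \sum_a\varphi_a\le1, \tag{3}$$

with fixed $\varphi_a\in L^2$. Such inputs are feasible at all times, and minimizing $V$ over them is a QP in $mN$ variables. The accuracy of a nodal hold refers to this QP. ZOH, PWLH and FFOH, followed by zero input, are nodal holds.

Set $\omega_0=1$ and $\kappa=\max_{0\le j\le k}\omega_j$. For real $M\ge1$, define the combination frequencies of order $M$ and their number by

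$$\Lambda(M)=\Big\{\sum_{j=0}^k l_j\omega_j:\ l_j\in\mathbb Z,\ |l_j|\le M\Big\},\qquad b(M)=\#\Lambda(M).$$

Several holds besides piecewise linear ones have been proposed. Cannon and Kouvaritakis (2000) and Muehlebach and D'Andrea (2018) use basis functions, and Kojima and Morari (2004) use singular functions of the plant. For a fixed constrained problem, Rösch (2006) obtains the $L^2$ order $3/2$ for piecewise linear controls. This corresponds to third order in the cost, so that exponent is not new in itself. Pannocchia et al. (2015) adapt the grid to the current state, which takes the method outside (2). Oscillatory control problems have been treated by averaging (Chaplais, 1987) and by simulating only some of the oscillations (Harzer et al., 2022). Sets like $\Lambda(M)$ are used in harmonic balance (Kundert et al., 1990). We know of no earlier lower bound for arbitrary holds in the CLQR, and no sharp rate that is uniform in the frequencies.

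Our main result is that, with $M=\varepsilon^{-1/3}$, the smallest hold has size of order $b(M)$, while the smallest piecewise linear hold has size of order $\kappa M$. The upper bounds (Theorems 7 and 8) need only Assumption 1. The lower bounds (Theorem 11) are for small $\varepsilon$ and single-input plants satisfying a nondegeneracy condition. Section 5 gives such a plant for every choice of frequencies, and then examines the dependence on $n$.

## 3. INPUT PARAMETERIZATION AND COST ESTIMATES

### 3.1 Combination frequencies and return times

Let $|\theta|_{\mathbb T}$ be the distance from $\theta$ to $2\pi\mathbb Z$, and define

$$\eta(\tau)=\max_{0\le j\le k}|\omega_j\tau|_{\mathbb T},\qquad \mu(h)=\operatorname{meas}\{\tau\in[-\pi,\pi]:\eta(\tau)\le h\}.$$

A shift with small $\eta(\tau)$ nearly restores the phase of every oscillator. The function $\eta$ is even, periodic and subadditive, and $|\tau|\le\eta(\tau)\le\kappa|\tau|$ on $[-\pi,\pi]$. Its sublevel sets are Bohr sets, and the next estimates are standard (Tao and Vu, 2006).

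*Lemma 2.* (Counting estimates). For $M,r\ge1$ and $h>0$:

(a) $\frac13 r\,b(M)\le b(rM)\le Cr^{k+1}b(M)$;

(b) $\int_{-\pi}^{\pi}(1+\eta/h)^{-k-2}d\tau\le C\mu(h)$;

(c) $\mu(1/M)\le C/b(M)$.

*Proof.* (a) The set $\Lambda(rM)$ is covered by $Cr^{k+1}$ translates of $\Lambda(M)$. It contains the $\lfloor r\rfloor$-fold sum of $\Lambda(M)$, which has at least $\lfloor r\rfloor(b(M)-1)$ elements, and $b(M)\ge3$.

(b) Divide $[-rh,rh]^{k+1}$ into $Cr^{k+1}$ cubes of side at most $h$. Two times whose phase vectors lie in the same cube satisfy $\eta(\tau-\tau')\le h$. Hence

$$\mu(rh)\le Cr^{k+1}\mu(h). \tag{4}$$

Now sum over the sets $2^ih<\eta\le2^{i+1}h$, $i\ge0$.

(c) Let $h=1/((k+1)M)$. If $\eta(\tau)\le h$ and $\xi\in\Lambda(M)$, then $|\xi\tau|_{\mathbb T}\le1$, so $\cos\xi\tau\ge\frac12$. Parseval's identity for the indicator of $\{\eta\le h\}$ gives $b(M)\mu(h)^2/4\le2\pi\mu(h)$. Apply (4). ∎

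### 3.2 The harmonic hold

The new hold combines a kernel of Bochner–Fejér type (Besicovitch, 1932) with a positive quadrature rule. Convolutions are taken over one period.

*Lemma 3.* (Harmonic basis). For every integer $L\ge1$ there are

- an even $2\pi$-periodic probability density $\Psi$ with $\int_{-\pi}^\pi\eta^3\Psi\le CL^{-3}$, and
- at most $Cb(L)$ nonnegative trigonometric polynomials $\varphi_a$ with $\sum_a\varphi_a=1$,

with the following property. For every bounded measurable $2\pi$-periodic $\tilde w$ with values in $\mathbb U$, there are $v_a\in\mathbb U$ such that $\Psi*\tilde w=\sum_a\varphi_av_a$.

*Proof.* Let $F(\theta)=(2L+1)^{-1}\sum_{|l|\le L}\cos l\theta$. Then $|F(\theta)|\le\min\{1,C/(1+L|\theta|_{\mathbb T})\}$, and $F(\theta)\ge\frac12$ when $|\theta|_{\mathbb T}\le1/L$. Put $q=2k+6$ and

$$\Phi(\tau)=Z^{-1}\prod_{j=0}^kF(\omega_j\tau)^q,$$

where $Z$ makes the integral equal to one. We have $Z\ge c\mu(1/L)$ and $Z\Phi\le C(1+L\eta)^{-q}$. Lemma 2(b) then gives $\int\eta^3\Phi\le CL^{-3}$. By subadditivity of $\eta$, the density $\Psi=\Phi*\Phi$ satisfies the same bound with a larger constant.

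The real trigonometric polynomials with frequencies in $\Lambda(2qL)$ form a space of dimension $b(2qL)\le Cb(L)$. A fine enough equispaced rule integrates this space exactly. Carathéodory's theorem reduces it to an exact rule with at most $b(2qL)$ nodes $s_a$ and weights $c_a>0$. Set

$$\varphi_a(t)=c_a\Phi(t-s_a),\qquad v_a=(\Phi*\tilde w)(s_a)\in\mathbb U .$$

The frequencies of $\Phi$ lie in $\Lambda(qL)$. The rule is therefore exact for $s\mapsto\Phi(t-s)$ and for $s\mapsto\Phi(t-s)(\Phi*\tilde w)(s)$. This proves the two identities. ∎

### 3.3 Cost of averaging the optimal input

Let $W=\int_0^\infty e^{A't}Qe^{At}dt$. Eliminating the state from (1) gives

$$V(x_0,u)=\tfrac12x_0'Wx_0-\langle f,u\rangle+\tfrac12\langle u,(I+\mathcal K)u\rangle,\qquad f(t)=-B'We^{At}x_0. \tag{5}$$

Here $(\mathcal Ku)(t)=\int_0^\infty g(t-s)u(s)\,ds$, with $g(t)=B'We^{At}B$ and $g(-t)=g(t)'$ for $t\ge0$. The operator $\mathcal K$ is positive semidefinite, and $\|\mathcal K\|\le\|g\|_{L^1}\le C$.

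Let $x$ be the optimal state, extended to $t<0$ by $x(t)=e^{At}x_0$. Define

$$\lambda(t)=\int_0^\infty e^{A'r}Qx(t+r)\,dr,\qquad p=-B'\lambda,\qquad w=\operatorname{proj}_{\mathbb U}p .$$

For $t\ge0$ we have $p=f-\mathcal Ku^*$. The gradient of (5) at $u^*$ is thus $u^*-p$, and optimality gives $u^*=w$ for $t\ge0$. Define the *loss* of an input value $v$ at time $t$ as

$$\ell_t(v)=(p(t)-w(t))'(w(t)-v)+|w(t)-v|^2 .$$

It is convex in $v$, and both of its terms are nonnegative on $\mathbb U$.

*Lemma 4.* (Cost gap and decay). Every feasible $u\in L^2$ satisfies

$$\tfrac12\|u-u^*\|^2\le V(x_0,u)-V^*(x_0)\le C\int_0^\infty\ell_t(u(t))\,dt. \tag{6}$$

Moreover, $c|x_0|^2\le V^*(x_0)\le C|x_0|^2$. With $E(t)=e^{-\alpha t}|x_0|$, we have $|x(t)|+|p(t)|+|w(t)|\le CE(t)$ for $t\ge-3$.

*Proof.* Expanding (5) about $u^*$ gives (6). Zero input is feasible, so $V^*\le\frac12x_0'Wx_0$. The free response is the total response minus the forced response, so

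$$x_0'Wx_0\le2(1+\|\mathcal K\|)V^*(x_0). \tag{7}$$

Since $A_f$ is skew-symmetric, $\|e^{At}\|\le e^{\beta|t|}$ for all real $t$. This gives $W\succeq cI$ and also bounds $x$ on $[-3,0]$.

Along the optimal trajectory, $\frac d{dt}V^*(x)\le-\frac12x'Qx\le-2\alpha V^*(x)$. The bounds on $x$ and $p$ follow. Finally, $|w|\le|p|$ because $0\in\mathbb U$. ∎

For a shift $\tau$, write $\delta y(t)=y(t+\tau)-y(t)$ and $\delta^2y(t)=y(t+\tau)-2y(t)+y(t-\tau)$. Derivatives of $p$ and $w$ can grow with $\kappa$, but their differences are controlled by $\eta(\tau)$ alone.

*Lemma 5.* (Differences along return times). Let $0<\tau\le1$ and $\eta=\eta(\tau)$. For $t\ge-2$ and integers $i\ge0$,

$$|\delta p(t)|\le C\eta E(t),\qquad |\delta^2p(t)|\le C\eta^2E(t),\qquad \int_i^{i+1}|\delta^2w|\,dt\le C\eta^2E(i).$$

*Proof.* Variation of constants gives $\|e^{A\tau}-e^{A_f\tau}\|\le C\tau$, hence $\|e^{A\tau}-I\|\le C\eta$. The state equation then gives $|\delta x(t)|\le C\eta E(t)$ for $t\ge-3$, which implies the first bound.

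Let $G(r)=e^{A'r}Q$ for $r\ge0$ and $G(r)=0$ for $r<0$. Then

$$\delta^2\lambda(t)=\int_{-\tau}^\infty[G(r)-G(r+\tau)]\,\delta x(t+r)\,dr .$$

The bracket has $L^1$ norm at most $C\tau+C\eta$. This proves the second bound.

For the third, let $\chi$ equal one on $[i,i+1]$, vanish outside $[i-1,i+2]$, and be linear on the two remaining intervals. Consider the following property of a scalar function $y$:

$$\sup_{[i-2,i+2]}|\delta y|\le C\eta E(i),\qquad \int\chi|\delta^2y|\le C\eta^2E(i). \tag{8}$$

The components of $p$ have this property. Up to the constant, it is preserved by linear combinations and by adding constants.

It is also preserved by absolute values, by a discrete form of Kato's inequality. The triangle inequality gives $\delta^2|y|\ge-|\delta^2y|$, so

$$\int\chi\big|\delta^2|y|\big|\le2\int\chi|\delta^2y|+\int\chi\,\delta^2|y| .$$

The last integral equals $-\int\delta\chi\,\delta|y|$. This is at most $4\tau\sup_{[i-2,i+2]}|\delta y|\le C\eta^2E(i)$. Hence (8) is preserved by maxima and minima.

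A continuous piecewise affine function on $\mathbb R^m$ is a maximum of minima of its affine pieces (Ovchinnikov, 2002). The pieces of $\operatorname{proj}_{\mathbb U}$ are projections onto affine sets determined by subsets of the constraints. They are 1-Lipschitz, and their number is bounded in terms of $D$. Thus every component of $w$ satisfies (8). ∎

*Lemma 6.* (Loss of an average). Let $v$ be a convex combination of $w(t_1)$ and $w(t_2)$, where $|p(t_j)-p(t)|\le\sigma$ for $j=1,2$. Then $\ell_t(v)\le C\sigma|v-w(t)|$.

*Proof.* Projection is nonexpansive, so $|v-w(t)|\le\sigma$. This bounds the quadratic term of $\ell_t$.

Let $\mathcal N_0,\mathcal N_1,\mathcal N_2$ be the normal cones of $\mathbb U$ at $w(t),w(t_1),w(t_2)$. The vector $z=p(t)-w(t)$ lies within $2\sigma$ of each of them. For polyhedral cones, the error bound of Hoffman (1952) states that

$$\operatorname{dist}(z,\mathcal N_0\cap\mathcal N_1\cap\mathcal N_2)\le C\max_j\operatorname{dist}(z,\mathcal N_j).$$

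Each cone is generated by a subset of the rows of $D$, so $C$ depends only on $D$. Take $\bar z$ in the intersection with $|z-\bar z|\le C\sigma$. All three points maximize $\bar z'u$ over $\mathbb U$, so $\bar z'(w(t)-v)=0$. Therefore

$$z'(w(t)-v)=(z-\bar z)'(w(t)-v)\le C\sigma|w(t)-v|.\qquad∎$$

## 4. ALGORITHM AND MINIMAL SIZE OF THE STORED QP

### 4.1 Offline and online computations

*Algorithm 1.* Data: the frequencies, the decay rate $\alpha$ of Lemma 4, a constant $\Gamma\ge1$, and $\varepsilon\in(0,1]$.

1. Set $M=\varepsilon^{-1/3}$ and $M_i=\Gamma Me^{-\alpha i/3}$. Let $T$ be the first integer $i\ge0$ with $M_i<1$.
2. On each interval $[i,i+1)$ with $i<T$, use the functions of Lemma 3 with $L=\lceil M_i\rceil$, with separate variables for each interval.
3. Set $u=0$ for $t\ge T$, which gives the terminal cost $\frac12x(T)'Wx(T)$.
4. Substitute (3) into (5) and store the matrices of the resulting QP.

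Online, this one QP is solved, and $x_0$ enters only its linear cost term.

*Theorem 7.* (Size of the harmonic hold). Under Assumption 1 there is $\Gamma=\Gamma(\beta,k,D)$ such that Algorithm 1 gives a nodal hold of accuracy $\varepsilon$ with at most $Cb(\varepsilon^{-1/3})$ nodes.

*Proof.* Fix $x_0$ and $i<T$. Let $\tilde w$ be the $2\pi$-periodic extension of $w$ from $[i-1,i-1+2\pi)$. By Lemma 3 and the evenness of $\Psi$, the hold can produce on $[i,i+1)$ the input

$$u(t)=\int_{-\pi}^{\pi}\Psi(\tau)u_\tau(t)\,d\tau,\qquad u_\tau(t)=\tfrac12\big(\tilde w(t+\tau)+\tilde w(t-\tau)\big).$$

We claim that

$$\int_i^{i+1}\ell_t(u_\tau(t))\,dt\le C\eta(\tau)^3E(i)^2 .$$

If $|\tau|\le1$, then $u_\tau-w=\frac12\delta^2w$, and the claim follows from Lemmas 5 and 6 with $\sigma=C\eta(\tau)E(i)$. If $|\tau|>1$, then $\eta(\tau)>1$, and the loss is at most $CE(i)^2$ by Lemma 4.

Jensen's inequality and Lemma 3 now give

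$$\int_i^{i+1}\ell_t(u(t))\,dt\le CM_i^{-3}E(i)^2. \tag{9}$$

For $i\ge T$, the zero input also satisfies (9), because $M_i<1$. Summing over $i$ and using Lemma 4,

$$V(x_0,u)-V^*(x_0)\le C\Gamma^{-3}\varepsilon\sum_{i\ge0}e^{-\alpha i}|x_0|^2\le\varepsilon V^*(x_0)$$

for $\Gamma$ large enough. By Lemma 2(a), the number of nodes is at most

$$C\sum_{i<T}b(M_i)\le C\sum_{i\ge0}e^{-\alpha i/3}b(\Gamma M)\le Cb(M).\qquad∎$$

*Theorem 8.* (Size of FFOH). Under Assumption 1, for every $\varepsilon\in(0,1]$ there is a grid with at most $C\kappa\varepsilon^{-1/3}$ intervals on which FFOH, followed by zero input, has accuracy $\varepsilon$.

*Proof.* Keep $M_i$ and $T$. For $i<T$, divide $[i,i+1]$ into intervals of length $\Delta=1/\lceil\kappa M_i\rceil$, and let $u$ interpolate $w$ linearly.

Divide the last bound of Lemma 5 by $\tau^2$ and let $\tau\to0$. This shows that $\ddot w$ is a measure of mass at most $C\kappa^2E(i)$ on $(i,i+1)$. Hence $\int_i^{i+1}|u-w|\le C(\kappa\Delta)^2E(i)$. Lemma 6 with $\sigma=C\kappa\Delta E(i)$ gives (9), and the accuracy follows as before. The number of intervals is $\sum_{i<T}\lceil\kappa M_i\rceil\le C\kappa M$. ∎

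### 4.2 Lower bounds for arbitrary holds

A lower bound needs some assumption, since a mode that does not affect the optimal input requires no variables. Let

$$\psi(t)=e^{A't}WB,\qquad \rho(t,s)=\frac{\psi(t)'\psi(s)}{|\psi(t)|\,|\psi(s)|}.$$

*Assumption 9.* (Nondegeneracy). $m=1$, $\mathbb U=[-1,1]$, and for some $\theta>0$,

$$|\psi(t)|\ge\theta,\qquad 1-\rho(t,s)^2\ge\theta^2\eta(t-s)^2\qquad\text{for all }s,t\in[0,1].$$

In this subsection the constants may also depend on $n$ and $\theta$. Let $z$ be a standard Gaussian vector in $\mathbb R^n$, and let $\zeta(t)=\operatorname{sgn}(\psi(t)'z)$. The next lemma uses a familiar trace argument for Kolmogorov widths (Barron, 1993; Hsu, 2025).

*Lemma 10.* (Width of the switching signals). Let $0<h\le1$. There is a number $a(h)\ge ch$ such that, for every interval $J\subset[0,1]$ and every subspace $S\subset L^2(J)$ of dimension at most $N$,

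$$\mathbb E\operatorname{dist}_{L^2(J)}(\zeta,S)^2\ge a(h)\Big(|J|-N\sup_{t\in J}\int_J|\rho(t,s)|^{1/h^2}ds\Big).$$

*Proof.* By the arcsine law for Gaussian signs,

$$\mathbb E\,\zeta(t)\zeta(s)=\frac2\pi\arcsin\rho(t,s)=\sum_{r\text{ odd}}a_r\rho(t,s)^r,$$

where $\sum a_r=1$ and $a_r\ge cr^{-3/2}$. The operator $T_r$ with kernel $\rho^r$ is positive semidefinite and has trace $|J|$. Let $P$ be the orthogonal projection onto $S$. The expected squared distance equals

$$\sum_ra_r\operatorname{tr}((I-P)T_r)\ \ge\sum_{r\ge h^{-2}}a_r\big(|J|-N\|T_r\|\big).$$

Schur's test gives $\|T_r\|\le\sup_t\int_J|\rho(t,s)|^r ds$. Take $a(h)=\sum_{r\ge h^{-2}}a_r$. ∎

*Theorem 11.* (Matching lower bounds). Under Assumptions 1 and 9 there is $\varepsilon_0>0$, independent of the frequencies, such that the following holds for $\varepsilon\le\varepsilon_0$.

(a) Every hold of accuracy $\varepsilon$ has size at least $c\,b(\varepsilon^{-1/3})$.

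(b) If the inputs of such a hold are affine on each interval of a fixed partition of $[0,1]$, then the partition has at least $c\kappa\varepsilon^{-1/3}$ intervals.

*Proof.* Let $S$ have accuracy $\varepsilon$. Put $M=\varepsilon^{-1/3}$ and $x_0=-Mz$, so that $f(t)=M\psi(t)'z$.

Since $|u^*|\le1$, we have $|p-f|\le\|g\|_{L^1}$. Thus $u^*(t)=\zeta(t)$ whenever $|f(t)|\ge1+\|g\|_{L^1}$. For each $t\in[0,1]$ this fails with probability at most $C/M$, so

$$\mathbb E\|u^*-\zeta\|_{L^2(0,1)}^2\le C/M .$$

By (2) and (6), $\operatorname{dist}(u^*,S)^2\le2\varepsilon V^*(x_0)\le C|z|^2/M$. Restricting $S$ to $[0,1]$, we obtain

$$\mathbb E\operatorname{dist}_{L^2(0,1)}(\zeta,S)^2\le C_1/M. \tag{10}$$

Choose $h=C_2/M$, with $C_2\ge1$ so large that $a(h)\ge2C_1/M$. For small $\varepsilon_0$ we have $h\le1$. Assumption 9 gives

$$|\rho(t,s)|^{1/h^2}\le\exp\!\big(-\theta^2\eta(t-s)^2/(2h^2)\big). \tag{11}$$

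(a) By Lemma 2(b) and (c), the integral of (11) over $s\in[0,1]$ is at most $C/b(1/h)$. Lemma 10 and (10) give $1-CN/b(1/h)\le\frac12$. Hence $N\ge c\,b(M/C_2)$, which is at least $c\,b(M)$ by Lemma 2(a).

(b) Use $\eta(\tau)\ge|\kappa\tau|_{\mathbb T}$ in (11). Each period $2\pi/\kappa$ contributes at most $Ch/\kappa$ to the integral. The integral over an interval $J$ is therefore at most $Ch(|J|+1/\kappa)$.

Apply Lemma 10, with dimension two, to each of the $N$ intervals and add the results. With (10), this gives $1-Ch-CNh/\kappa\le\frac12$. For small $\varepsilon_0$ we have $Ch\le\frac14$, and so $N\ge c\kappa M$. ∎

The proof involves the hold only on $[0,1]$. It is therefore unaffected by the terminal feedback and the horizon extensions used by Pannocchia et al. (2009).

Under both assumptions, Theorems 7, 8 and 11 determine how far piecewise linear holds can be improved. Up to constants, the number of variables can be divided by

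$$\frac{\kappa M}{b(M)},\qquad M=\varepsilon^{-1/3},$$

and by no more. This ratio measures how sparsely the combination frequencies fill the band that they span.

## 5. CASE STUDIES

We examine two families of single-input plants, both with $Q=I$ and $|u|\le1$. They are built from the oscillator

$$O(\nu)=\begin{bmatrix}-1&\nu\\-\nu&-1\end{bmatrix}.$$

### 5.1 A fixed number of fast modes

For real $\nu_1,\dots,\nu_k\ge1$, System 1 is

$$A=\operatorname{diag}(-1,-2,O(\nu_1),\dots,O(\nu_k)),\qquad B=(1,2,1,0,\dots,1,0)'.$$

It satisfies Assumption 1 with $\beta=\sqrt{k+5}$, where $\omega_j$ is an integer nearest to $\nu_j$. We have $\psi(t)=\frac12e^{-t}(1,y(t))'$, with

$$y(t)=(e^{-t},\cos\nu_1t,\sin\nu_1t,\dots,\cos\nu_kt,\sin\nu_kt).$$

Lagrange's identity gives $1-\rho(t,s)^2\ge|y(t)-y(s)|^2/(k+2)^2$. On $[0,1]$, the distance $|y(t)-y(s)|$ is at least $e^{-1}|t-s|$ and at least $\frac2\pi|\nu_j(t-s)|_{\mathbb T}$. Since $|\omega_j\tau|_{\mathbb T}\le|\nu_j\tau|_{\mathbb T}+|\tau|/2$, Assumption 9 holds with $\theta$ depending only on $k$.

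For $k=0$, the minimal size is of order $\varepsilon^{-1/3}$. Thus no hold achieves fourth order in the sense of (2), even for this plant with two states. For $k\ge1$ there are two regimes.

*Theorem 12.* (Worst-case and typical size). Let $k\ge1$, let $\bar\kappa\ge1$ be an integer, let $\varepsilon\le\varepsilon_0(k)$, and put

$$N^*=\min\{\bar\kappa\,\varepsilon^{-1/3},\ \varepsilon^{-(k+1)/3}\}.$$

Every plant satisfying Assumption 1 with $\kappa\le\bar\kappa$ has a nodal hold of accuracy $\varepsilon$ with at most $CN^*$ nodes. For at least 90% of the vectors $\nu\in\{1,\dots,\bar\kappa\}^k$, every hold of accuracy $\varepsilon$ for System 1 has size at least $cN^*$.

*Proof.* Let $M=\varepsilon^{-1/3}$. The first claim follows from Theorem 7 and

$$b(M)\le\min\{2(k+1)\bar\kappa M+1,\ (2M+1)^{k+1}\}.$$

For the second, choose $\omega=\nu$ uniformly at random. Let $Y$ count the integer solutions of $\sum_{j=0}^kl_j\omega_j=0$ with $|l_j|\le2M$. Each element of $\Lambda(M)$ has at most $Y$ representations, so $b(M)\ge M^{k+1}/Y$. By Theorem 11(a), it suffices to show that $Y\le C(1+M^k/\bar\kappa)$ with probability at least $0.9$.

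For $k=1$, this follows from $Y\le1+4M/\omega_1$.

For $k\ge2$, fix $(l_1,\dots,l_k)$ with maximum norm $s\in[1,2M]$. It extends to a solution only if $|\sum_{j\ge1}l_j\omega_j|\le2M$, and the extension is unique. Given the other frequencies, this leaves at most $4M/s+1\le6M/s$ values for a frequency whose coefficient has modulus $s$. There are at most $Cs^{k-1}$ such vectors. Hence

$$\mathbb EY\le1+\frac{CM}{\bar\kappa}\sum_{s\le2M}s^{k-2}\le1+\frac{CM^k}{\bar\kappa},$$

and Markov's inequality completes the proof. ∎

For typical frequencies, FFOH is therefore optimal among all holds, up to a constant, as long as $\bar\kappa\le\varepsilon^{-k/3}$. Beyond this threshold its size keeps growing, while that of the harmonic hold does not. Letting $\bar\kappa\to\infty$ shows that the best error attainable uniformly in the frequencies is of order $N^{-3/(k+1)}$.

Resonances reduce the size. If $\nu_j=j\nu_1$ for an integer $\nu_1\ge M$, then $M^2\le b(M)\le CM^2$. The minimal size is then of order $\varepsilon^{-2/3}$ for every fixed $k\ge1$.

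### 5.2 A growing number of fast modes

System 2 has order $n=2k$ and is given by

$$A=\operatorname{diag}(O(\nu_1),\dots,O(\nu_k)),\qquad \nu_j=2\pi3^j,\qquad B=(1,0,\dots,1,0)'.$$

Without the input bound, the optimal input is linear in $x_0$, so a hold of size at most $n$ is exact. In this subsection $C$ and $c$ are absolute constants.

*Theorem 13.* (Growth with the order of the plant). For System 2 and all sufficiently large $k$:

(a) Every hold of accuracy $0.05$ has size at least $e^{c\sqrt n}$.

(b) Every nodal hold of accuracy $0.05$ has at least $e^{cn}$ nodes.

(c) For every $\varepsilon>0$ there is a hold of accuracy $\varepsilon$ and size at most $\exp(C_\varepsilon\sqrt n\log n)$, where $C_\varepsilon$ depends only on $\varepsilon$.

Parts (a) and (b) remain true if the accuracy is required only for $|x_0|=2$.

Part (a) adapts the polynomial argument of Razborov (2003) from communication complexity. Part (b) uses the exponential moment argument behind the lemma of Chang (2002).

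*Proof.* Here $W=I/2$, and

$$\|\mathcal K\|\le\sup_{\xi\in\mathbb R}|(i\xi I-A)^{-1}B|^2\le\frac12\sup_\xi\sum_{l\in\mathbb Z}\frac1{1+(\xi-2\pi l)^2}\le1 .$$

Take independent uniform phases $\phi_j$, and let

$$x_0=-2k^{-1/2}(\cos\phi_1,\sin\phi_1,\dots,\cos\phi_k,\sin\phi_k)'.$$

Then $V(x_0,0)=1$ and $f=e^{-t}X$, where

$$X(t)=k^{-1/2}\sum_j\cos(\nu_jt-\phi_j),\qquad \mathbb EX^2=\tfrac12,\qquad \mathbb EX^4\le\tfrac34 .$$

The feasible input $u=\operatorname{sat}(f/2)$ satisfies

$$fu-u^2=f^2/4-(|f|/2-1)_+^2\ge f^2/4-f^4/256 .$$

By (5), $\mathbb EV^*\le1-\frac1{16}+\frac3{4096}<0.94$.

Now let $u(t,\phi)$ be the minimizing input of a hold of accuracy $0.05$. It depends continuously on $\phi$ in $L^2$, and its mean cost is below $0.99$. Since $V\ge1-\langle f,u\rangle$,

$$\mathbb E\langle f,u\rangle\ge0.01. \tag{12}$$

We use below that the numbers $l\cdot\nu$, for $l\in\{0,\pm1\}^k$, are distinct multiples of $2\pi$.

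(a) Fix an integer $r\ge0$ and put $U(t,\phi)=e^{r-t}u(t,\phi)$ on $[r,r+1]$. Define the polynomial

$$H(z)=\mathbb E\int_r^{r+1}U\prod_j\big(1+z\cos(\nu_jt-\phi_j)\big)\,dt=\sum_{l\in\{0,\pm1\}^k}(z/2)^{|l|_1}c_l,$$

where $c_l=\mathbb E\int_r^{r+1}U\,e^{i(l\cdot\nu)t}e^{-il\cdot\phi}\,dt$. For $z\in[-1,1]$ the product is a probability density, so $|H(z)|\le1$.

The integral operator with kernel $U$ has rank at most $N$ and Hilbert–Schmidt norm at most one. Its trace norm is therefore at most $\sqrt N$. The $c_l$ are its diagonal entries with respect to two orthonormal systems, so $\sum|c_l|\le\sqrt N$.

Consequently, the truncation of $H$ at degree $s=\lceil\log_2(2\sqrt N)\rceil$ is bounded by $2$ on $[-1,1]$. Bernstein's inequality states that $|P'(0)|\le s\max_{[-1,1]}|P|$ for polynomials of degree at most $s$. It gives

$$\sqrt k\ \mathbb E\int_r^{r+1}UX\,dt=H'(0)\le2s\le\log_2N+4 .$$

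Multiplying by $e^{-r}$ and summing, we get $\mathbb E\langle f,u\rangle\le2(\log_2N+4)/\sqrt k$. With (12), this proves (a).

(b) For each nonzero $\varphi_a$, put $\pi_a=\int_0^\infty e^{-t}\varphi_a\,dt$, so that $\sum_a\pi_a\le1$. Fix $a$. Let $r_je^{i\gamma_j}$, with $r_j\ge0$, be the mean of $e^{i\nu_jt}$ under the density $e^{-t}\varphi_a/\pi_a$. Then $Y(t)=\sum_jr_j\cos(\nu_jt-\gamma_j)$ has mean $|r|^2$ under this density.

For $|y|\le1$ we have $e^{r_jy}\le\cosh r_j+y\sinh r_j$. Expanding the product over $j$ gives

$$\int_0^1e^Ydt\le\prod_j\cosh r_j\le e^{|r|^2/2}.$$

Since $Y$ has period one, Jensen's inequality yields $e^{|r|^2}\le2e^{|r|^2/2}/\pi_a$. Thus $|r|^2\le2\log(2/\pi_a)$.

The random variable $\langle f,\varphi_a\rangle$ has second moment $\pi_a^2|r|^2/(2k)$. Since $|v_a|\le1$,

$$\mathbb E\langle f,u\rangle\le\sum_a\mathbb E|\langle f,\varphi_a\rangle|\le\sum_a\pi_a\sqrt{\frac{\log(2/\pi_a)}k}\le\sqrt{\frac{\log(2N+2)}k}.$$

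The last step is Jensen's inequality, after adding one weight to make the total equal to one. With (12), this proves (b).

(c) By (5) and (7), $|x_0|^2/8\le V^*(x_0)\le|x_0|^2/4$. The decay argument of Lemma 4 then gives

$$|x(t)|,\ |\lambda(t)|\le\sqrt2\,|x_0|,\qquad \int_T^\infty|u^*|^2dt\le e^{-2T}|x_0|^2 .$$

Let $\tilde A=A+I$, which is skew-symmetric. The derivative of $e^{-\tilde At}\lambda$ is $e^{-\tilde At}(\lambda-x)$, whose norm is at most $3|x_0|$.

Divide $[0,T]$ into $\lceil T\sqrt k/\sigma\rceil$ equal intervals. On the interval starting at $t_0$, let $\tilde p(t)=-B'e^{\tilde A(t-t_0)}\lambda(t_0)$. This is a linear combination of the $n$ functions $\cos\nu_jt$ and $\sin\nu_jt$, and

$$|\tilde p-p|\le3\sigma|x_0|,\qquad |\tilde p|\le\sqrt n\,|x_0| .$$

Jackson's theorem approximates a 1-Lipschitz function on $[-a,a]$ within $Ca/s$ by a polynomial of degree at most $s$. The polynomial is obtained by averaging with a positive kernel, so it obeys the same bounds as the function. Hence there is a polynomial $P$ of degree at most $s=\lceil C\sqrt n/\sigma\rceil$ with $|P|\le1$ and $|P-\operatorname{sat}|\le\sigma|x_0|$ on $[-\sqrt n|x_0|,\sqrt n|x_0|]$.

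Set $u=P(\tilde p)$ on $[0,T]$ and $u=0$ afterwards. This input is feasible. It lies in a space that is independent of $x_0$ and has dimension at most $\lceil T\sqrt k/\sigma\rceil(n+1)^s$. It also satisfies

$$\|u-u^*\|^2\le(16\sigma^2T+e^{-2T})|x_0|^2 .$$

Since $\|\mathcal K\|\le1$, the function $\sqrt{V(x_0,\cdot)}$ is 1-Lipschitz on $L^2$. Choosing $T$ and then $\sigma$, in terms of $\varepsilon$ alone, gives accuracy $\varepsilon$. ∎

By (b), the hold in (c) cannot be nodal when $\varepsilon\le0.05$ is fixed and $n$ is large. Its input bound is imposed at all times, as in (2), and we do not claim that few inequalities suffice for this.

## 6. CONCLUSIONS

For stable plants satisfying Assumption 1, we constructed a stored QP whose size is bounded by a constant times the number of combination frequencies of order $\varepsilon^{-1/3}$. For nondegenerate single-input plants and small $\varepsilon$, no linear input parameterization is smaller by more than a constant factor. This identifies when the first-order hold of Pannocchia et al. (2009) is optimal and how much can be gained otherwise. The size can be made independent of the speed of the plant, but System 2 shows that it cannot be made polynomial in the order of the plant.

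The results concern the size of the QP, not the offline effort of building it. They do not cover unstable plants, grids built for the current state, or inputs that depend nonlinearly on the decision variables. Theorem 11 uses initial states of typical size $\varepsilon^{-1/3}$, or equivalently states of unit size with an input bound of size $\varepsilon^{1/3}$. We have not proved that its rates are sharp when both the input bound and a bounded set of initial states are fixed.
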